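\documentclass[hidelinks,onefignum,onetabnum]{siamart220329}
\usepackage{amsfonts}
\usepackage{enumitem}

\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\bA}{\bar{\mathbf{A}}}
\newcommand{\Ell}{\bar{\mathcal{I}}}
\DeclareMathOperator{\Tp}{Tp}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\newsiamremark{remark}{Remark}
\newtheorem{assumption}{\textsc{Assumption}}
\newsiamthm{fact}{Fact}
\newsiamthm{problem}{Problem}

\allowdisplaybreaks
\headers{Limits of convex lifting}{}
\title{Limits of convex lifting in data-driven input-to-state stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Bisoffi and De Persis design input-to-state stabilizing controllers for polynomial systems from noisy data by two kinds of sum-of-squares programs. One kind is biconvex. The other is convex and searches for a Lyapunov function that is quadratic in a freely chosen polynomial lifting of the state. We prove limits on the convex programs that hold for every lifting and every positive noise bound, provided that their design matrix is positive semidefinite, as those authors recommend. Suppose that the function library has degree $d$ and contains the first and $d$-th powers of each state. Then a Lyapunov function of degree $2\ell>2$ requires a feedback term of degree at least $d+\ell-1$. Moreover, the Lyapunov functions obtainable from one lifting, over all data sets, span a space of dimension at most $n(n+1)/2$, where $n$ is the number of states. Finally, we construct an open set of plants with three states, one input and degree seven on which the convex programs are infeasible for all data, liftings and degrees, while the biconvex programs are feasible whenever the data are accurate enough.
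\end{abstract}

\section{Introduction}

The joint search for a controller and a Lyapunov function is not convex, since the two are multiplied in the Lyapunov inequality. For polynomial systems, a standard remedy originates in \cite{prajna}. One chooses a polynomial vector $\hat Z(x)$, writes the dynamics as a polynomial matrix times $\hat Z(x)$, and looks for
\begin{equation}\label{eq:param}
V(x)=\hat Z(x)^\top P^{-1}\hat Z(x),\qquad k(x)=Y(x)P^{-1}\hat Z(x).
\end{equation}
The decrease of $V$ then follows from a state-dependent matrix inequality that is linear in $(P,Y)$.

This remedy was extended to noisy data in \cite{guo}. Chen, Bisoffi and De Persis \cite{cbd} use it to enforce input-to-state stability (ISS) with respect to actuator and process disturbances. They also give biconvex sum-of-squares (SOS) programs, in which $V$ and $k$ are arbitrary polynomials, and they note that \eqref{eq:param} is more restrictive \cite[\S6.2]{cbd}.

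One might expect the restriction to disappear as $\hat Z$ grows, since every positive definite, radially unbounded SOS polynomial has the form of $V$ in \eqref{eq:param}. We show that it does not. Imposing the matrix inequality on an open set of plants, as noisy data require, constrains the \emph{complex} critical points of $V$. Counting these points gives a degree bound that no choice of $\hat Z$ can avoid.

\subsection*{Contribution}

Our negative results concern the convex programs of \cite{cbd} with a positive semidefinite design matrix $\Xi$. In the three theorems, the library $Z$ has degree $d$ and contains $x_i$ and $x_i^d$ for each $i$. The library of all monomials of degrees $1$ to $d$ is an example.

Theorem~\ref{thm:degree} shows that a Lyapunov function of degree $2\ell>2$ needs a feedback term of degree at least $d+\ell-1$. So, unless feedback raises the degree above that of the library, only quadratic Lyapunov functions can be returned. Theorem~\ref{thm:rigid} shows that, once the lifting is fixed, the quadratic part of $V$ determines all of $V$ by a linear rule that does not depend on the data.

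Theorem~\ref{thm:sep} gives an open set of single-input plants for which no lifting and no controller degree make the convex programs feasible, although accurate data make the biconvex programs feasible. For an explicit plant in this set, the model-based convex program of \cite{cbd} is feasible too. For that plant, the convex design works with an exact model and fails at every positive noise bound.

\subsection*{Related work}

The closest negative results that we know are due to Huang, Camlibel, Carloni and van Waarde \cite[Examples 1 and 3]{huang}. They present plants for which no factorization of the dynamics allows a constant $P$. In one of these, the failure is caused by a consistent set with nonempty interior. Both examples fix $\hat Z(x)=x$, whereas our results cover all polynomial $\hat Z$ of any length and degree. Other algebraic and topological obstructions to convexification in control are studied in \cite{lmi}. The results in \cite{akp,liu,zhao} concern stable systems with no polynomial Lyapunov function. Our obstruction is of a different kind, since our plants have a polynomial ISS-Lyapunov function with an SOS certificate.

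Three ideas in the proofs come from elsewhere. Counting complex critical points of a squared distance is the subject of \cite{ed}. The use of a folded cubic surface to exclude a continuous virtual control is due to Coron and Praly \cite{cp}. The closed loop in our example has the port-Hamiltonian form used in \cite{ortega}.

\subsection*{Structure}

Section~\ref{sec:pre} collects preliminaries, and Section~\ref{sec:problem} states the programs and the questions. Section~\ref{sec:main} proves the three theorems. Section~\ref{sec:num} returns to the numerical example of \cite{cbd}. Sharpness and scope are discussed in Section~\ref{sec:dis}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm on $\real^n$ or $\cplx^n$, $\|\cdot\|$ for the induced matrix norm and $e_i$ for the coordinate vectors. We set $\Tp(X):=X+X^\top$. Transposition never includes conjugation. Polynomials have real coefficients unless stated otherwise. The degree of a polynomial matrix is the largest degree of its entries. Its homogeneous part of that degree is its \emph{leading form}, marked by the subscript $\infty$. A polynomial matrix is SOS if it equals $X^\top X$ for a polynomial matrix $X$. The symbol $\star$ denotes a block determined by symmetry.

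\subsection{Auxiliary results}

A subset of $\cplx^a$ is \emph{constructible} if it is a finite union of sets $\{f_1=\dots=f_r=0,\ g\ne0\}$ with complex polynomials $f_i$, $g$. If such a union has an interior point, then one of its members has all $f_i$ identically zero and $g$ not identically zero. Hence a constructible set with nonempty interior is dense. Here and below, the topology is the Euclidean one.

\begin{fact}[{Chevalley, see \cite[Thm.~3.16]{harris}}]\label{fact:chev}
The projection onto $\cplx^a$ of a constructible subset of $\cplx^a\times\cplx^b$ is constructible.
\end{fact}

The next lemma describes what follows when a matrix inequality holds on a ball. Its second part is in the spirit of Petersen's lemma, see \cite{petersen}.

\begin{lemma}\label{lem:point}
Let $J\in\real^{\hat N\times n}$ be nonzero, $L\in\real^{a\times\hat N}$, $S_0\in\real^{n\times a}$ and $\rho>0$. Suppose that $\Tp(JSL)\preceq0$ whenever $\|S-S_0\|\le\rho$. Then:
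\begin{enumerate}[label=\textup{(\roman*)}]
\item $\ker J^\top\subseteq\ker L$.
\item If $J$ has rank $n$ and $\kappa:=4\|S_0\|^2/\rho^2$, then
\[
\|L\|\,|J^\top v|\le\kappa\,\|J\|\,|Lv|\qquad\forall v\in\real^{\hat N}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $J^\top v=0$. Then $v^\top\Tp(JSL)v=0$, so semidefiniteness gives $0=\Tp(JSL)v=JSLv$ for all $S$ in the ball. Thus $J\Delta Lv=0$ for every matrix $\Delta$. Since $J\ne0$, we get $Lv=0$.

(ii) By (i), $L=KJ^\top$ for some $K$, and we may assume $K\neq0$. Since $J^\top$ is onto, $\Tp(SK)\preceq0$ on the ball. Put $X_0:=-\Tp(S_0K)$ and $X:=\Tp(\Delta K)$, where $\|\Delta\|\le\rho$. Then $X_0\pm X\succeq0$, which means $\smat{X_0&X\\X&X_0}\succeq0$. For unit vectors $\xi$ and $\chi$, it follows that
\[
(\xi^\top X\chi)^2\le(\xi^\top X_0\xi)(\chi^\top X_0\chi)\le4\|S_0\|^2\,|K\xi|\,\|K\|.
\]
Choose $\chi$ with $K^\top K\chi=\|K\|^2\chi$, and $\Delta:=\rho\,\xi(K\chi)^\top/\|K\|$. Then $\Delta K=\rho\|K\|\xi\chi^\top$, so $\xi^\top X\chi=\rho\|K\|(1+(\xi^\top\chi)^2)\ge\rho\|K\|$. Hence $\|K\|\le\kappa|K\xi|$ for every unit vector $\xi$. This gives $\|K\||J^\top v|\le\kappa|Lv|$, and we conclude by $\|L\|\le\|K\|\|J\|$.
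\end{proof}

\section{Problem formulation and motivation}\label{sec:problem}

Consider the plant
\[
\dot x=AZ(x)+BW(x)u,\qquad x\in\real^n,\quad u\in\real^m,
\]
which we identify with the matrix $S=[A~\,B]$. The libraries $Z(x)\in\real^N$ and $W(x)\in\real^{M\times m}$ are known and polynomial. The entries of $Z$ are nonconstant monomials, and $d:=\deg Z$.

\begin{assumption}\label{as:lib}
The entries of $Z$ include $x_1,\dots,x_n$ and $x_1^d,\dots,x_n^d$.
\end{assumption}

Under Assumption~\ref{as:lib}, there is $c_Z>0$ such that
\begin{equation}\label{eq:Zlow}
|Z(x)|\ge c_Z(|x|+|x|^d)\qquad\forall x\in\cplx^n.
\end{equation}

\subsection{Data-driven representation}

The data are $T$ samples of $(x,u,\dot x)$ from an unknown plant $S_\star$. The error in each sample of $\dot x$ has squared norm at most $\delta>0$. From these data, a determinant maximization \cite[\S3.2]{cbd} returns $\bar S$ and $\bA\succ0$ such that
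\[
S_\star\in\Ell:=\{\bar S+\Upsilon\bA^{-1/2}:\|\Upsilon\|\le1\}.
\]
We call any set of this form an \emph{ellipsoid}, with \emph{radius} $\|\bA^{-1/2}\|$. An ellipsoid is the closure of its interior.

\begin{remark}\label{rem:radius}
Accurate data give a small radius. Fix the sampled states and inputs so that the regressors $\phi_i:=(Z(x(t_i)),W(x(t_i))u(t_i))$ span $\real^{N+M}$. Let the actual errors have squared norm at most $\delta/4$. All plants within distance $\sqrt\delta/(2\max_i|\phi_i|)$ of $S_\star$ are then consistent with the data and lie in $\Ell$, so $\|\bA\|=O(1/\delta)$. Setting all multipliers in \cite[\S3.2]{cbd} to $1/(T\delta)$ gives a feasible ellipsoid, centered at the least-squares estimate, with matrix $\sum_i\phi_i\phi_i^\top/(T\delta)$. Thus the optimal $\det\bA$ is at least a constant times $\delta^{-(N+M)}$. Together, the two bounds show that the radius is $O(\sqrt\delta)$.
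\end{remark}

\subsection{The biconvex and convex programs}

For a controller $k$, put $\phi(x):=(Z(x),W(x)k(x))$. The disturbed closed loop is
\[
\dot x=S\psi+Ew,\qquad\psi:=\phi(x)+R(x)w.
\]
Here $(R,E)=(\smat{0\\W},0)$ for actuator disturbances and $(R,E)=(0,I)$ for process disturbances. Statements about the programs (B) and (C) below apply to both cases.

The \emph{biconvex program} (B) of \cite[\S\S4.1--4.2]{cbd} asks for polynomials $k$, $V$, $\lambda$ with $k(0)=0$, a scalar $\mu>0$, and functions $\alpha_1,\dots,\alpha_4$. Each $\alpha_i(r)$ is a nonzero combination of $r^2,r^4,\dots$ with nonnegative coefficients. The constraints are that $V-\alpha_1(|x|)$, $\alpha_2(|x|)-V$, $\lambda-\mu$ and
\begin{equation}\label{eq:B}
-\bmat{\alpha_3(|x|)-\alpha_4(|w|)+\nabla V^\top(\bar S\psi+Ew)&\star&\star\\
\nabla V&-2\lambda I&\star\\
\lambda\bA^{-1/2}\psi&0&-2\lambda I}
\end{equation}
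are SOS.

A \emph{lifting} is a pair of a polynomial vector $\hat Z(x)\in\real^{\hat N}$ and a polynomial matrix $H(x)$ such that $Z=H\hat Z$, the only real zero of $\hat Z$ is $x=0$, and $|\hat Z|$ is radially unbounded. This is \cite[Assumption~3]{cbd}. For a constant matrix $P\succ0$ and a polynomial matrix $Y(x)$, define $V$ and $k$ by \eqref{eq:param} and put
\[
\hat J:=\frac{\partial\hat Z}{\partial x},\qquad\hat L:=\bmat{HP\\WY}.
\]
In the \emph{convex program} (C) of \cite[\S4.3]{cbd}, the designer chooses a lifting, a symmetric polynomial matrix $\Xi(x)$ and $\varepsilon>0$. The unknowns are $P\succ0$, $\eta>0$, polynomial $Y(x)$, $\Theta(x)$, $\lambda(x,w)$, and $\Gamma(r)=\sum_jC_jr^{2j}$ with $C_j\succeq0$ and $\sum_jC_j\succeq\varepsilon I$. The constraints are that $\lambda-\varepsilon$, $\Theta-\eta\Xi$ and
\begin{equation}\label{eq:C}
-\bmat{\Tp(\hat J\bar S\hat L)+\Theta+\lambda\hat J\hat J^\top&\star&\star\\
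(\bar SR+E)^\top\hat J^\top&-\Gamma(|w|)&\star\\
\hat L&R&-\lambda\bA}
\end{equation}
are SOS. Afterwards one checks that $b:=\hat Z^\top P^{-1}\Xi P^{-1}\hat Z$ is positive definite and radially unbounded.

A solution of (B), or a solution of (C) that passes this check, makes every plant in $\Ell$ ISS \cite{cbd}. The \emph{model-based program} (M) of \cite[\S4.4]{cbd} is (C) for actuator disturbances, with $\bar S$ replaced by the known plant and with $\lambda$ and the third block row and column removed.

\begin{assumption}\label{as:Xi}
In \textup{(C)} and \textup{(M)}, $\Xi(x)\succeq0$ for all $x\in\real^n$.
\end{assumption}

This assumption is in force throughout. It is the guideline of \cite[\S4.3]{cbd}, and every choice of $\Xi$ proposed there satisfies it. It is also necessary if $b$ is to be nonnegative for every $P\succ0$. Indeed, for $x\ne0$, the vector $P^{-1}\hat Z(x)$ ranges over an open half-space as $P$ varies.

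\subsection{Motivation}

Program (C) could be conservative because of the ellipsoid, the multiplier $\lambda$ or the SOS relaxation. We work with a weaker condition that involves none of these.

\begin{definition}\label{def:cert}
Given a lifting and a set $\Sigma$ of plants, a pair $(P,Y)$ with $P\succ0$ and $Y$ polynomial is a \emph{matrix certificate on $\Sigma$} if
\begin{equation}\label{eq:MI}
\Tp\big(\hat J(x)S\hat L(x)\big)\preceq0\qquad\forall x\in\real^n,\ S\in\Sigma.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:CtoMI}
Every solution of \textup{(C)} is a matrix certificate on $\Ell$.
\end{lemma}

\begin{proof}
Delete the second block row and column of \eqref{eq:C} and take a Schur complement. Since $\lambda>0$ and $\Theta\succeq0$,
\[
\Tp(\hat J\bar S\hat L)+\lambda\hat J\hat J^\top+\lambda^{-1}\hat L^\top\bA^{-1}\hat L\preceq0.
\]
By Young's inequality, the last two terms dominate $\Tp(\hat J\Upsilon\bA^{-1/2}\hat L)$ for $\|\Upsilon\|\le1$.
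\end{proof}

The condition in \cite[Cor.~1]{guo} also implies \eqref{eq:MI}, on the consistent set of that paper. Our negative results therefore apply to it whenever that set has nonempty interior. We address two questions.

\begin{problem}\label{prob:1}
What restrictions does \eqref{eq:MI} place on $V$ when $\Sigma$ has nonempty interior?
\end{problem}

\begin{problem}\label{prob:2}
If \textup{(B)} is feasible, can \textup{(C)} be made feasible by a better lifting, higher degrees or more accurate data?
\end{problem}

\section{Main results}\label{sec:main}

We first normalize $P$. Let $(P,Y)$ be a matrix certificate on a set that contains the ball $\|S-S_0\|\le\rho$, where $S_0=[A_0~\,B_0]$. Put
\begin{equation}\label{eq:norm}
F:=P^{-1/2}\hat Z,\qquad J:=\frac{\partial F}{\partial x},\qquad G:=HP^{1/2},\qquad L:=\hat LP^{-1/2}.
\end{equation}
Then $G$ is the upper block of $L$, we have $\Tp(JSL)\preceq0$ on the ball, and
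\[
V=|F|^2,\qquad\nabla V=2J^\top F,\qquad Z=GF,\qquad\phi=LF.
\]
Under Assumption~\ref{as:lib}, $\frac{\partial Z}{\partial x}(0)=G(0)J(0)$ has rank $n$, so $J(0)$ has rank $n$. Evaluating the matrix inequality on the vector $F$ gives $\nabla V^\top S\phi\le0$ on the ball. Equivalently,
\begin{equation}\label{eq:scalar}
\nabla V^\top S_0\phi+\rho\,|\nabla V|\,|\phi|\le0\qquad\text{on }\real^n.
\end{equation}

\subsection{A lower bound on the degree of the controller}

The key step is the next lemma. Without its kernel condition, a constant $G$ would be possible, by taking $F=Z$. With it, $G$ must have at least the degree that is needed for $F(x)=x$.

\begin{lemma}\label{lem:alg}
Let Assumption~\ref{as:lib} hold. Let $Z=GF$ with $F$, $G$ polynomial and $F(0)=0$, and let $J=\partial F/\partial x$. If $\ker J(x)^\top\subseteq\ker G(x)$ for all real $x$ near $0$, then $\deg G\ge d-1$.
\end{lemma}

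\begin{proof}
As above, the real matrix $J(0)$ has rank $n$. Hence the open set $U:=\{x\in\cplx^n:\det(J(x)^\top J(x))\ne0\}$ contains $0$. By hypothesis,
\begin{equation}\label{eq:proj}
G=GJ(J^\top J)^{-1}J^\top
\end{equation}
for real $x$ near $0$. This is an identity of rational functions, so it holds on $U$.

Let $\mathcal F$ be the complex vector space spanned by $F$ and all polynomial maps $\cplx^n\to\cplx^{\hat N}$ of degree at most two. For $\Phi\in\mathcal F$, define
\[
\mathcal X(\Phi):=\{x\in U:J(x)^\top\Phi(x)=0\}.
\]
Let $\mathcal T$ be the set of $\Phi\in\mathcal F$ for which $\mathcal X(\Phi)$ has at least two points. It is the projection of the constructible set $\{(\Phi,x,x'):x\ne x',\ x,x'\in\mathcal X(\Phi)\}$. By Fact~\ref{fact:chev}, $\mathcal T$ is constructible.

\emph{The set $\mathcal T$ is dense.}
Choose $a\in U$ with nonzero coordinates, so close to $0$ that $J(a)^\top J(0)$ is invertible. Define
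\[
\Phi_0(x):=J(0)\,\big(x_1(x_1-a_1),\dots,x_n(x_n-a_n)\big).
\]
The map $J^\top\Phi_0$ vanishes at $0$ and at $a$. Its Jacobians there are $-J(0)^\top J(0)\operatorname{diag}(a)$ and $J(a)^\top J(0)\operatorname{diag}(a)$, which are invertible. By the implicit function theorem, both zeros persist for all $\Phi\in\mathcal F$ near $\Phi_0$. So the constructible set $\mathcal T$ has nonempty interior and is dense.

\emph{If $\deg G\le d-2$, then $\mathcal T$ is not dense.}
Let $q$ be a complex polynomial map of degree at most two whose coefficients have modulus less than $\epsilon$. Let $x\in\mathcal X(F+q)$. By \eqref{eq:proj}, $G(x)(F(x)+q(x))=0$, that is, $Z(x)=-G(x)q(x)$. With \eqref{eq:Zlow}, this gives
\[
c_Z(|x|+|x|^d)\le C\epsilon(1+|x|^d),
\]
where $C$ depends only on $G$. If $C\epsilon\le c_Z$, we obtain $|x|\le C\epsilon/c_Z$.

For $x=0$ and $q=0$, the Jacobian of $x\mapsto J^\top(F+q)$ is $J(0)^\top J(0)$. On a fixed small ball around $0$ and for all small $q$, the Jacobian differs from this matrix by less than half of its smallest singular value. The map is therefore injective on that ball. For small $\epsilon$ the ball contains $\mathcal X(F+q)$, so $\mathcal X(F+q)$ has at most one point. The same holds for $t(F+q)$ with $t\in\cplx\setminus\{0\}$. These maps form a neighborhood of $F$ in $\mathcal F$ that misses $\mathcal T$.

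The two claims together give $\deg G\ge d-1$.
\end{proof}

We also record what a controller of high degree implies for the leading form of $V$.

\begin{lemma}\label{lem:lead}
Let $W=I_m$, and let polynomials $V$ and $k$ satisfy \eqref{eq:scalar}, with $V$ nonconstant. If $\deg k>d$, then $\rho|\nabla V_\infty|\le|B_0^\top\nabla V_\infty|$ on $\real^n$.
\end{lemma}

\begin{proof}
Evaluate \eqref{eq:scalar} at $rx$, divide by $r^{\deg V-1+\deg k}$ and let $r\to\infty$. This gives $\nabla V_\infty^\top B_0k_\infty+\rho|\nabla V_\infty||k_\infty|\le0$. The claim follows on the dense set where $k_\infty\ne0$, and then everywhere by continuity.
\end{proof}

\begin{theorem}\label{thm:degree}
Let Assumption~\ref{as:lib} hold. For any lifting, let $(P,Y)$ be a matrix certificate on a set with nonempty interior, for instance a solution of \textup{(C)}. Then
\begin{equation}\label{eq:degree}
\deg V\le2+2\max\{0,\ \deg(Wk)-d\}.
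\end{equation}
Moreover, $\hat Z$ is linear and $V$ is a quadratic form in each of these cases:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\deg(Wk)\le d$;
\item $W=I_m$, $m<n$, and $V_\infty$ is positive definite.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell:=\deg\hat Z=\deg F$. Since $V=|F|^2$, we have $\deg V=2\ell$, $\deg\nabla V=2\ell-1$ and $\deg J=\ell-1$. The matrix $J(x)$ has rank $n$ at $0$, hence on a dense subset of $\real^n$. Lemma~\ref{lem:point}(ii) with $v=F(x)$, and continuity, give
\[
\|L(x)\|\,|\nabla V(x)|\le2\kappa\,\|J(x)\|\,|\phi(x)|\qquad\forall x\in\real^n.
\]
Compare growth rates along a ray on which the leading forms of $L$ and $\nabla V$ do not vanish. We obtain $\deg L+2\ell-1\le\ell-1+\deg\phi$. By Lemma~\ref{lem:point}(i), Lemma~\ref{lem:alg} applies, so
\[
d-1\le\deg G\le\deg L\le\deg\phi-\ell.
\]
As $\deg\phi=\max\{d,\deg(Wk)\}$, this proves \eqref{eq:degree} and case (i).

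In case (ii), choose $\xi\ne0$ with $B_0^\top\xi=0$, and maximize $\xi^\top x$ on the compact set $\{V_\infty=1\}$. On this set, $\nabla V_\infty\ne0$ by Euler's identity. At a maximizer, $\nabla V_\infty$ is parallel to $\xi$, so $B_0^\top\nabla V_\infty=0$. Lemma~\ref{lem:lead} then forces $\deg k\le d$, and case (i) applies.
\end{proof}

\begin{remark}
In cases (i) and (ii), any $V$ and $k$ returned by (C) can also be obtained with $\hat Z(x)=x$. To see this, write $\hat Z=T_0x$ and set
\[
P':=(T_0^\top P^{-1}T_0)^{-1},\qquad C:=P^{-1}T_0P',
\]
so that $C^\top T_0=I$. Congruence of \eqref{eq:C} by $\operatorname{diag}(C,I,I)$ shows that $P'$, $YC$, $C^\top\Theta C$ solve (C) for the lifting $(x,HT_0)$ and the design matrix $C^\top\Xi C$. The functions $V$, $k$ and $b$ are unchanged.
\end{remark}

\subsection{The Lyapunov functions available from one lifting}

The matrix $P$ has $\hat N(\hat N+1)/2$ free entries. The next theorem shows that they provide at most $n(n+1)/2$ degrees of freedom in $V$, whatever the degree of the controller.

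\begin{theorem}\label{thm:rigid}
Let $Z$ contain $x_1,\dots,x_n$, and fix a lifting. Let $\mathcal V$ be the linear span of the functions $V$ given by all matrix certificates on all sets with nonempty interior. Then the map $V\mapsto\nabla^2V(0)$ is injective on $\mathcal V$. In particular, $\dim\mathcal V\le n(n+1)/2$.
\end{theorem}

\begin{proof}
The matrix $H(0)\hat J(0)$ has rank $n$. So there is a real ball $\mathcal B$ around $0$ on which $\hat J$ has rank $n$ and $H$ has rank at least $n$. For any certificate, Lemma~\ref{lem:point}(i) gives $\im(PH^\top)\subseteq\im\hat J$ on $\mathcal B$. Comparing dimensions,
\begin{equation}\label{eq:range}
P^{-1}\im\hat J(x)=\im H(x)^\top\qquad\forall x\in\mathcal B.
\end{equation}
Fix one certificate, with matrix $P_1$, and define $F$ and $J$ by \eqref{eq:norm} with $P_1$. The right side of \eqref{eq:range} does not depend on $P$. Hence, for every certificate, $P_1^{1/2}P^{-1}P_1^{1/2}$ maps $\im J(x)$ into itself. Every element of $\mathcal V$ is therefore of the form $F^\top XF$, with a constant symmetric $X$ that leaves $\im J(x)$ invariant for all $x\in\mathcal B$.

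Suppose that its Hessian $2J(0)^\top XJ(0)$ is zero. Invariance then gives $XJ(0)=0$. Let $\Pi$ be the orthogonal projector onto $\im X$. It is a polynomial in $X$ without constant term, so it leaves each $\im J(x)$ invariant and $\Pi J(0)=0$. Its restriction to $\im J(x)$ is a projector of rank
\[
\tr\big((J(x)^\top J(x))^{-1}J(x)^\top\Pi J(x)\big).
\]
This integer depends continuously on $x\in\mathcal B$ and is zero at $x=0$. Hence $\Pi J=0$ on $\mathcal B$. Since $F$ is polynomial and $F(0)=0$, we get $\Pi F\equiv0$. Thus $F^\top XF=F^\top X\Pi F\equiv0$.
\end{proof}

Theorems~\ref{thm:degree} and \ref{thm:rigid} are our answer to Problem~\ref{prob:1}. Two consequences concern the choice of the lifting.
\begin{enumerate}[label=\alph*)]
\item The terms of $V$ of degree above two are a linear function of its quadratic part. The designer fixes this function by choosing $(\hat Z,H)$, and the data have no influence on it.
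\item The most natural choice is to let $\hat Z$ begin with $x$ and to use $[I~\,0]$ as the rows of $H$ that produce the entries $x$ of $Z$. Then \eqref{eq:range} says that $\im\hat J(x)$ is constant on $\mathcal B$. Since the upper block of $\hat J$ is $I$, the matrix $\hat J$ is constant. With this choice, a single nonlinear entry in $\hat Z$ makes (C) infeasible for all data.
\end{enumerate}

\subsection{Plants for which every lifting fails}

Theorem~\ref{thm:degree} leaves two possibilities: a quadratic $V$, or a controller of high degree. We now construct plants that allow neither.

Let $x=(y,z)\in\real^2\times\real$, $m=1$ and $W=1$. Let $Z$ consist of all monomials of degrees $1$ to $7$. Define
\begin{gather*}
Q:=\tfrac14z^4-\tfrac32|y|^2z^2-3y_1^3z+25|y|^4,\qquad
p:=\partial_zQ=z^3-3|y|^2z-3y_1^3,\\
V_0:=\tfrac12|x|^2+Q,\qquad\Omega:=\smat{0&-1\\1&0},\\
a:=1+|x|^4,\qquad\beta:=6000\,(\partial_zV_0)\,(2I+\Omega)y.
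\end{gather*}
Expanding the squares shows that
\begin{equation}\label{eq:Qsos}
\begin{aligned}
Q={}&\big(\tfrac14z^2-4|y|^2\big)^2+\tfrac13y_1^2\big(z-\tfrac92y_1\big)^2\\
&+\tfrac3{16}z^4+\tfrac16y_1^2z^2+\tfrac12y_2^2z^2+\tfrac94y_1^4+18y_1^2y_2^2+9y_2^4.
\end{aligned}
\end{equation}
So $Q$ is a sum of squares in which the square of each quadratic monomial has positive weight. Let $S^\circ=[A^\circ~\,e_3]$ be the plant of degree seven
\begin{equation}\label{eq:plant}
\dot y=-a\,(I+\Omega)\nabla_yV_0+\beta\,\partial_zV_0,\qquad\dot z=u.
\end{equation}
With the controller $k_0:=-\beta^\top\nabla_yV_0-a\,\partial_zV_0$, its closed loop is
\begin{equation}\label{eq:pH}
\dot x=-\Lambda\nabla V_0,\qquad\Lambda:=\bmat{a(I+\Omega)&-\beta\\\beta^\top&a},\qquad\Tp(\Lambda)=2aI.
\end{equation}
The next lemma concerns the scalar Lyapunov inequality and involves no lifting.

\begin{lemma}\label{lem:fold}
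The following holds for every plant $S_0$ close enough to $S^\circ$. Let $V$ and $k$ be polynomials, with $V$ nonnegative and radially unbounded. Suppose that $\nabla V^\top S\phi\le0$ on $\real^3$ for all $S$ in some neighborhood of $S_0$. Then $\deg k\le7$, and $V$ is not a quadratic form.
\end{lemma}

\begin{proof}
Change coordinates by $x=[e_1~\,e_2~\,B_0]\,x'$. Since $Z$ contains all monomials of degrees $1$ to $7$, this induces a linear automorphism of the space of plants, which tends to the identity as $B_0\to e_3$. We may therefore assume $B_0=e_3$. Inequality \eqref{eq:scalar} holds for some $\rho>0$.

\emph{Step 1: sign conditions on the plant.}
Let $f(x)\in\real^2$ be the $y$-component of $A_0Z(x)$, and let $f_7$ be its homogeneous part of degree seven. On the set
\[
\mathcal C:=\{(y,z):|y|=1,\ |p(y,z)|\le1\},
\]
consider the radial and angular components $h:=y^\top f_7$ and $\omega:=(\Omega y)^\top f_7$. We claim that, on $\mathcal C$,
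\begin{equation}\label{eq:signs}
h>2\omega,\qquad\omega<0\ \text{ where }p=0,\qquad\omega>0\ \text{ where }|p|=1.
\end{equation}
On $\mathcal C$ we have $|z^3-3z|\le4$, hence $z^2\le5$. So $\mathcal C$ is compact, and it suffices to verify \eqref{eq:signs} for $S_0=S^\circ$. Put
\[
s:=y^\top\nabla_yQ=100-3z^2-9y_1^3z,\qquad t:=(\Omega y)^\top\nabla_yQ=9y_1^2y_2z.
\]
Then $64\le s\le121$, $|t|\le21$ and $1\le|x|^4\le36$. For $S^\circ$, we have $f_7=-|x|^4(I+\Omega)\nabla_yQ+6000p^2(2I+\Omega)y$, and so
\[
\omega=6000p^2-|x|^4(s+t),\qquad h-2\omega=|x|^4(s+3t).
\]
Since $s+3t\ge1$ and $0<|x|^4(s+t)\le36\cdot142<6000$, the claim follows.

\emph{Step 2: a continuous minimizer.}
Suppose, for a contradiction, that $V$ is a quadratic form or that $\deg k>7$. The form $V_\infty$ is nonnegative, of even degree $\nu\ge2$. We show that $V_\infty(0,1)>0$, and that $z\mapsto V_\infty(y,z)$ has a unique minimizer for each $y$.

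If $V$ is a quadratic form, it is positive definite and both statements are clear. If $\deg k>7$, Lemma~\ref{lem:lead} gives
\begin{equation}\label{eq:steep}
\rho|\nabla V_\infty|\le|\partial_zV_\infty|.
\end{equation}
Let $c(y)z^j$ be the term of $V_\infty$ of highest order in $z$. If $j<\nu$, then $c$ is a nonconstant form. Fix $y$ with $\nabla c(y)\ne0$ and let $z\to\infty$. The left side of \eqref{eq:steep} is of order $z^j$ and the right side is $O(z^{j-1})$, which is impossible. Hence $j=\nu$ and $V_\infty(0,1)>0$. By \eqref{eq:steep} and Euler's identity, every critical point of $V_\infty(y,\cdot)$ is a zero of it. Between two minimizers of this nonconstant polynomial there would be a critical point with positive value. So the minimizer is unique.

Call the minimizer $\sigma(y)$, for $|y|=1$. It is bounded because $V_\infty(0,1)>0$, and then continuous by uniqueness. It is odd because $V_\infty$ is even.

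\emph{Step 3: the graph of $\sigma$ contains a point of outward motion.}
The function $g(y):=p(y,\sigma(y))$ is continuous and odd on the unit circle, so it has a zero. We claim that $|g|\ge1$ somewhere. Otherwise, parametrize the upper half circle by $y_1\in[-1,1]$, so that
\[
|\sigma^3-3\sigma-3y_1^3|<1.
\]
This forces $\sigma<-2$ at $y_1=-1$ and $\sigma>2$ at $y_1=1$. Thus $\sigma=-1$ at some $y_1'$, and $\sigma=1$ at some $y_1''>y_1'$. But the displayed inequality gives $y_1'>0$ and $y_1''<0$, which proves the claim.

There is therefore an arc of the circle on which $|g|\le1$, with $g=0$ at one end and $|g|=1$ at the other. By \eqref{eq:signs}, it contains a point $\theta$ such that $\omega=0$ and $h>0$ at $(\theta,\sigma(\theta))$. That is,
\begin{equation}\label{eq:out}
f_7(\theta,\sigma(\theta))=h_0\theta,\qquad h_0>0.
\end{equation}

\emph{Step 4: contradiction with robustness.}
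Let $v(r):=\min_zV(r\theta,z)$. Since $V$ is radially unbounded, $v$ is locally Lipschitz and tends to infinity. Hence there are $r_j\to\infty$ at which $v'(r_j)$ exists and is positive. Let $x^j=(r_j\theta,z_j)$ attain $v(r_j)$. The function $r\mapsto V(r\theta,z_j)-v(r)$ is nonnegative and vanishes at $r_j$. Therefore
\begin{equation}\label{eq:grad}
\theta^\top\nabla_yV(x^j)=v'(r_j)>0,\qquad\partial_zV(x^j)=0.
\end{equation}
The polynomials $\zeta\mapsto r_j^{-\nu}V(r_j\theta,r_j\zeta)$ converge coefficientwise to $V_\infty(\theta,\cdot)$. All have degree $\nu$ and leading coefficient $V_\infty(0,1)>0$. So their minimizers $z_j/r_j$ are bounded and converge to $\sigma(\theta)$. By \eqref{eq:out}, $f(x^j)=r_j^7(h_0\theta+o(1))$.

Evaluate \eqref{eq:scalar} at $x^j$. By \eqref{eq:grad}, its first term is $\nabla_yV(x^j)^\top f(x^j)$. By \eqref{eq:Zlow}, $|\phi(x^j)|\ge c_Zr_j^7$. Dividing by $r_j^7|\nabla V(x^j)|>0$, we get
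\[
h_0\,\frac{\theta^\top\nabla_yV(x^j)}{|\nabla V(x^j)|}+o(1)+\rho c_Z\le0.
\]
The first term is positive, so this fails for large $j$.
\end{proof}

\begin{theorem}\label{thm:sep}
Let $n=3$, $W=1$, and let $Z$ consist of all monomials of degrees $1$ to $7$. There is $\epsilon_0>0$ such that the following hold for every plant $S_\star$ with $\|S_\star-S^\circ\|<\epsilon_0$ and every ellipsoid $\Ell$ that contains $S_\star$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item No lifting admits a matrix certificate on $\Ell$, or on any neighborhood of $S_\star$. Hence \textup{(C)} is infeasible for every lifting, every $\Xi\succeq0$ and all degrees of its unknowns.
\item If the radius of $\Ell$ is at most $\epsilon_0$, then \textup{(B)} is feasible, with $k=k_0$ and $V=V_0+V_0^2$.
\end{enumerate}
Furthermore:
\begin{enumerate}[label=\textup{(\roman*)},start=3]
\item For the plant $S^\circ$, there are a lifting and $\Xi\succeq0$ for which \textup{(M)} has a solution with $k=k_0$, $V=V_0$, and $b$ positive definite and radially unbounded.
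\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\epsilon_0$ so small that Lemma~\ref{lem:fold} applies whenever $\|S_0-S^\circ\|<\epsilon_0$. Each set in the statement has such an $S_0$ as an interior point. For a matrix certificate on that set, Lemma~\ref{lem:fold} gives $\deg k\le7=d$ and says that $V$ is not a quadratic form. This contradicts Theorem~\ref{thm:degree}(i). The statement on (C) follows from Lemma~\ref{lem:CtoMI}.

(ii) Let $V:=V_0+V_0^2$ and $\phi:=(Z,k_0)$. By \eqref{eq:pH},
\[
D:=-\nabla V^\top S^\circ\phi=(1+2V_0)(1+|x|^4)|\nabla V_0|^2.
\]
We first show that $D-c|Z|^2$ is SOS for some $c>0$. Let $\mathcal U$ be the set of polynomials $g$ such that $D-\epsilon g^2$ is SOS for some $\epsilon>0$. It is a linear space, by convexity of the SOS cone and the identity $(g_1+g_2)^2+(g_1-g_2)^2=2g_1^2+2g_2^2$. Also,
\begin{equation}\label{eq:rule}
g\sum_iq_i^2\in\mathcal U\quad\Longrightarrow\quad gq_iq_j\in\mathcal U\ \text{ for all }i,j,
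\end{equation}
because $(g\sum_iq_i^2)^2=\sum_{i,j}(gq_iq_j)^2$.

By \eqref{eq:Qsos}, $(1+2V_0)(1+|x|^4)$ is a sum of squares in which the square of each monomial of degree at most four has positive weight. So $g\,\partial_iV_0\in\mathcal U$ for each such monomial $g$. Consequently, $\mathcal U$ contains
\[
g\,x^\top\nabla V_0=g\,(|x|^2+4Q)
\]
for each monomial $g$ of degree at most three. By \eqref{eq:Qsos} and \eqref{eq:rule}, $\mathcal U$ contains all monomials of degrees $2$ to $7$. It then contains $x_i=\partial_iV_0-\partial_iQ$ as well. Averaging over the entries of $Z$ gives the required $c$.

The entries of $\nabla V$ and $\phi$ vanish at $0$ and have degree at most seven. So $\nabla V=T_1Z$ and $\phi=T_2Z$ with constant matrices $T_1$, $T_2$. Take $\lambda$ to be a positive constant, $\alpha_3(r)=cr^2/2$ and $\alpha_4(r)=\gamma r^2$. Since $\lambda$ is constant, \eqref{eq:B} is SOS if the Schur complement of its block $2\lambda I$ is SOS. This complement is the sum of $D-c|Z|^2$ and
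\begin{align*}
&c|Z|^2-\tfrac c2|x|^2+\gamma|w|^2-(T_1Z)^\top\big((\bar S-S^\circ)T_2Z+(\bar SR+E)w\big)\\
&\qquad-\tfrac1{2\lambda}|T_1Z|^2-\tfrac\lambda2\big|\bA^{-1/2}(T_2Z+Rw)\big|^2.
\end{align*}
As $x$ is a subvector of $Z$ and $R$ is constant, this expression is a quadratic form in $(Z,w)$. If $\bar S$ is replaced by $S^\circ$ and $\bA^{-1/2}$ by $0$, the form is positive definite for large $\lambda$ and $\gamma$. Fix such values. We have $\|\bar S-S^\circ\|\le2\epsilon_0$ and $\|\bA^{-1/2}\|\le\epsilon_0$. For small $\epsilon_0$, the form therefore remains positive definite, and \eqref{eq:B} is SOS.

Next, $V-|x|^2/2=Q+V_0^2$ is SOS, so we take $\alpha_1(r)=r^2/2$. The polynomial $V$ is a quadratic form in the monomials of degrees $1$ to $4$, and $\sum_{j=1}^4|x|^{2j}$ is a positive definite diagonal form in them. So a large multiple of $\sum_{j=1}^4r^{2j}$ serves as $\alpha_2$. Any small $\mu>0$ completes the solution.

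(iii) By \eqref{eq:Qsos}, $V_0=|\hat Z|^2$ for a vector $\hat Z$ made of $x/\sqrt2$ and quadratic forms. Take $P=I$, so that $\nabla V_0=2\hat J^\top\hat Z$. Choose any polynomial $H_0$ with $Z=H_0\hat Z$. Let $A_y$ and $\Lambda_y$ be the first two rows of $A^\circ$ and $\Lambda$. The linear part of $\dot y$ in \eqref{eq:plant} is $-(I+\Omega)y$, so $A_y$ has a right inverse $A_y^+$. Define
\[
H:=H_0-A_y^+\big(A_yH_0+2\Lambda_y\hat J^\top\big),\qquad Y:=-2e_3^\top\Lambda\hat J^\top.
\]
By \eqref{eq:pH}, $H\hat Z=Z$ and $Y\hat Z=k_0$. Since the third row of $A^\circ$ is zero, $S^\circ\hat L=-2\Lambda\hat J^\top$. Take $\Xi=\Theta=\hat J\hat J^\top$, $\eta=1$ and $\Gamma=1+\varepsilon$. The matrix that (M) requires to be SOS is
\[
\bmat{(4a-1)\hat J\hat J^\top&\star\\-e_3^\top\hat J^\top&1+\varepsilon}
=\bmat{\hat Je_3\\-1}\bmat{\hat Je_3\\-1}^\top
+\bmat{\hat J\big((4a-1)I-e_3e_3^\top\big)\hat J^\top&0\\0&\varepsilon}.
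\]
It is SOS because $4a-1=3+4|x|^4$. Finally, $x^\top\nabla V_0\ge|x|^2$ gives $b=|\nabla V_0|^2/4\ge|x|^2/4$.
\end{proof}

Theorem~\ref{thm:sep} answers Problem~\ref{prob:2} in the negative. We add three comments.
\begin{enumerate}[label=\alph*)]
\item By Remark~\ref{rem:radius}, every plant in the ball $\|S_\star-S^\circ\|<\epsilon_0$ admits data for which (ii) applies.
\item Part (i) holds on every neighborhood of $S_\star$ and for the pointwise inequality \eqref{eq:MI}. A tighter ellipsoid, other multipliers or an exact positivity test would therefore not help.
\item The plants form an open set, so almost all of them have a controllable linearization. The failure is not caused by a degenerate equilibrium.
\end{enumerate}

\section{The numerical illustration revisited}\label{sec:num}

The example in \cite[\S5.2]{cbd} has $n=2$, $m=1$, $W=1$ and $Z=(x_1^3,x_1^2x_2,x_1x_2^2,x_2^3)$. This library does not satisfy Assumption~\ref{as:lib}, but Lemmas~\ref{lem:point} and \ref{lem:CtoMI} do not need it. For actuator and process disturbances, respectively, the example uses a positive semidefinite $\Xi$ and the liftings
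\[
\hat Z^{\rm a}=\bmat{x_1\\x_2},\quad H^{\rm a}=\smat{x_1^2&0\\x_1x_2&0\\0&x_1x_2\\0&x_2^2},
\qquad
\hat Z^{\rm p}=\bmat{x_1^2\\x_2^2},\quad H^{\rm p}=\smat{x_1&0\\x_2&0\\0&x_1\\0&x_2}.
\]

\begin{proposition}
With either lifting and any $\Xi\succeq0$, program \textup{(C)} is infeasible for every ellipsoid.
\end{proposition}

\begin{proof}
For the first lifting, $\hat J=I$ and $H^{\rm a}(0)=0$. Let $\bar B\in\real^2$ be the last column of $\bar S$. At $x=0$ and $w=0$, the first diagonal block of \eqref{eq:C} requires
\[
\Tp(\bar BY(0))+\Theta(0)+\lambda(0,0)I\preceq0.
\]
On a unit vector orthogonal to $\bar B$, this quadratic form is at least $\varepsilon>0$, a contradiction.

For the second lifting, take $x=(0,1)$. There $\hat J=\operatorname{diag}(0,2)$ is nonzero and singular, while $H^{\rm p}P$ is injective. This contradicts Lemmas~\ref{lem:CtoMI} and \ref{lem:point}(i).
\end{proof}

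The values printed for these two programs in the July 2024 version of \cite{cbd} are therefore not roundings of exact solutions. The theorems of \cite{cbd} are sufficient conditions and are not affected. We make no claim on whether the printed controllers stabilize the true plant.

\section{Discussion}\label{sec:dis}

\subsection{Sharpness of the degree bound}

For $\deg V=2\ell>2$, Theorem~\ref{thm:degree} requires $\deg(Wk)-d\ge\ell-1$. For matrix certificates and odd $d$, this is tight up to a factor of four.

Take $n=m=2$, $W=I$ and $\Sigma=\{[A~\,B]:\|A\|\le1,\ \Tp(B)\succeq I\}$. Write $Z=H_0x$ with $\deg H_0=d-1$, and set
\[
\hat Z=(x_1,\ x_2+x_1^\ell),\qquad H=H_0\smat{1&0\\-x_1^{\ell-1}&1},\qquad P=I.
\]
Since $\det\hat J=1$, the matrix $K:=H\hat J^{-\top}$ is polynomial. Its degree is at most the even number $d+2\ell-3$. Let $g$ be a multiple of $(1+|x|^2)^{(d+2\ell-3)/2}$ with $g>2\|K\|$, and let $Y=-g\hat J^\top$. Then, on $\Sigma$,
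\[
\Tp(\hat JS\hat L)=\hat J\,\Tp(AK-gB)\,\hat J^\top\prec0.
\]
Here $\deg V=2\ell$, and $k=-g\nabla V/2$ has degree $d+4(\ell-1)$. In particular, nonquadratic certificates do exist once the controller degree is raised.

\subsection{Scope of the results}

Our proofs use a constant $P$, polynomial $\hat Z$, $H$ and $Y$, a matrix inequality on all of $\real^n$, and uncertainty in every entry of $[A~\,B]$. They do not cover local designs. Nor do they cover the method of \cite{huang}, which combines known zero rows of $B$ with a state-dependent $P$. They also leave out an indefinite $\Xi$, which \cite{cbd} formally allows. In that case (C) need not imply \eqref{eq:MI}, and the decrease of $V$ rests on the check of $b$, which lies outside the convex program.

\section{Conclusion}\label{sec:con}

With a positive semidefinite design matrix, the convex programs for data-driven input-to-state stabilization do not recover the biconvex ones as the lifting grows. For libraries that contain the first and highest powers of each state, they return only quadratic Lyapunov functions unless feedback raises the degree. On an open set of plants they have no solution at all, while the biconvex programs succeed with accurate data.

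It remains open whether this separation already occurs for cubic plants with a constant input matrix, what the best constant in \eqref{eq:degree} is, and whether similar limits hold for a state-dependent $P$.

\begin{thebibliography}{99}

\bibitem{akp}
{\sc A.~A. Ahmadi, M.~Krstic, and P.~A. Parrilo}, {\em A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function}, in Proc. IEEE Conference on Decision and Control and European Control Conference, 2011, pp.~7579--7580.

\bibitem{petersen}
{\sc A.~Bisoffi, C.~De~Persis, and P.~Tesi}, {\em Data-driven control via Petersen's lemma}, Automatica, 145 (2022).

\bibitem{cbd}
{\sc H.~Chen, A.~Bisoffi, and C.~De~Persis}, {\em Data-driven input-to-state stabilization}, arXiv:2407.06044, July 2024.

\bibitem{cp}
{\sc J.-M. Coron and L.~Praly}, {\em Adding an integrator for the stabilization problem}, Systems \& Control Letters, 17 (1991), pp.~89--104.

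\bibitem{ed}
{\sc J.~Draisma, E.~Horobe\c{t}, G.~Ottaviani, B.~Sturmfels, and R.~R. Thomas}, {\em The Euclidean distance degree of an algebraic variety}, Foundations of Computational Mathematics, 16 (2016), pp.~99--149.

\bibitem{guo}
{\sc M.~Guo, C.~De~Persis, and P.~Tesi}, {\em Data-driven stabilization of nonlinear polynomial systems with noisy data}, IEEE Transactions on Automatic Control, 67 (2022), pp.~4210--4217; arXiv:2011.07833.

\bibitem{harris}
{\sc J.~Harris}, {\em Algebraic Geometry: A First Course}, Springer, 1992.

\bibitem{huang}
{\sc H.~Huang, M.~K. Camlibel, R.~Carloni, and H.~J. van Waarde}, {\em Feedback stabilization of polynomial systems: From model-based to data-driven methods}, arXiv:2505.14457, 2025.

\bibitem{liu}
{\sc J.~Liu and M.~Fitzsimmons}, {\em A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function}, arXiv:2607.16171, 2026.

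\bibitem{ortega}
{\sc R.~Ortega, A.~van~der Schaft, B.~Maschke, and G.~Escobar}, {\em Interconnection and damping assignment passivity-based control of port-controlled Hamiltonian systems}, Automatica, 38 (2002), pp.~585--596.

\bibitem{prajna}
{\sc S.~Prajna, A.~Papachristodoulou, and F.~Wu}, {\em Nonlinear control synthesis by sum of squares optimization: A Lyapunov-based approach}, in Proc. Asian Control Conference, vol.~1, 2004, pp.~157--165.

\bibitem{lmi}
{\em When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification}, preprint, arXiv:2612.42821.

\bibitem{zhao}
{\sc Y.~Zhao, T.~Zhao, and T.~Gan}, {\em Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity}, arXiv:2612.03890, 2026.

\end{thebibliography}

\end{document}
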